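# The Trade-off between Semiparametric Efficiency and Robustness to the Density Generator in Complex Elliptically Symmetric Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Complex Elliptically Symmetric (CES) data, Tyler's estimator and the sample mean have a Mean Square Error (MSE) that does not depend on the density generator. This paper determines how far the Semiparametric Cramér-Rao Bound (SCRB) can be raised when estimators are required to keep this guarantee at every sample size $L$. The first part treats the trace-constrained $N\times N$ scatter matrix, with $N\ge2$ and known mean. Here the bound cannot be raised at all. We construct an estimator whose MSE matrix never exceeds that of Tyler's estimator, for any $L>N$, any scatter matrix and any generator, and which attains the SCRB as $L\to\infty$ at every generator with finite Fisher information. The second part treats the mean vector for data of bounded power, with the MSE maximized over the mean. Suppose that the MSE may exceed that of the sample mean by $e^{-rL}/L$. If the Kullback-Leibler divergence of the data distribution from the Gaussian is below $r$, no such estimator improves asymptotically on the sample mean. One such estimator attains the SCRB whenever the divergence is above $r$ and the Fisher information is finite.

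## I. Introduction

CES distributions are a standard model for non-Gaussian data in radar and array processing [2]. Their density generator is seldom known. Fortunati, Gini, Greco, Zoubir and Rangaswamy [1] treated it as a nuisance function and derived the SCRB for the mean vector and the constrained scatter matrix. In their simulations, the sample covariance matrix approaches the bound for nearly Gaussian data but deteriorates under heavy tails. Tyler's estimator [3] has the same MSE for all generators but stays above the bound. They close by asking whether there is an optimal trade-off between semiparametric efficiency and robustness.

The available answers are asymptotic. Adaptive estimators reach the bound at each fixed generator [5], [6]; see [7] for a recent account of adaptivity in elliptical models. Rank-based estimators are $\sqrt L$-consistent over a large class of generators and efficient at a chosen one [8], [9]. With Gaussian scores, rank methods asymptotically dominate those based on the sample covariance [10]. These results fix the generator before letting $L\to\infty$, so they provide no sample size at which an efficient estimator is safe for all generators. Even a uniform approximation of the MSE would not suffice, because the gap between Tyler's estimator and the SCRB can be arbitrarily small. Robustness to outliers and to other departures from the model is a separate question, studied for example in [11], [12].

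This paper answers the question of [1] for robustness to the generator, imposed exactly at each $L$. The answer differs for the two parameters.

- *Scatter matrix, known mean.* There is no trade-off: one estimator is never worse than Tyler's and attains the SCRB at every generator with finite information (Theorem III.1). Under the scale-free Stein loss, a closed-form correction strictly improves on Tyler's estimator as soon as $L\ge\max(N+1,4)$ (Theorem III.2).
- *Mean vector, bounded power.* The trade-off is all or nothing, with a threshold equal to the divergence from the Gaussian (Theorem IV.1). Exact robustness can raise the bound of [1] by an arbitrarily large factor.

The reason for the difference is that the Gaussian generator is least favorable for the mean, while no proper generator is least favorable for the scatter matrix (see also [13]).

Minimizing a risk under a cap on the worst-case risk goes back to Hodges and Lehmann [14]. Our first part uses the Stein effect [15] in the logarithms of the modular variates, with the Taylor expansion technique of Brown [16]. Related uses of the Stein effect concern nuisance location parameters [17] and minimax shrinkage toward many targets [18]. The score is fitted by integration by parts, as in [19]. The lower bound of the second part is a change of measure in the spirit of [20] and of the Chernoff-Stein lemma. The new ingredients are a risk expansion whose error is small *relative to the available gain*, and a leave-one-block-out estimator with an exact risk formula.

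*Notation*: Vectors and matrices are in boldface. $\|\cdot\|$ is the Euclidean or Frobenius norm, $|\mathbf A|$ is the determinant and $\preceq$ is the Loewner order. $\mathcal H_0$ is the real space of traceless Hermitian $N\times N$ matrices, with $\langle\mathbf A,\mathbf B\rangle=\mathrm{tr}(\mathbf{AB})$. The symbol $\operatorname{ave}$ denotes an arithmetic mean over the indicated index. For $\mathbf y\in\mathbb R^L$, we write $y_l^\circ=y_l-\operatorname{ave}_m y_m$ and $\partial_l=\partial/\partial y_l$. The letters $c,c'$ denote positive constants that may change from line to line.

## II. A brief recap on CES distributions and their semiparametric bounds

The snapshots $\mathbf z_l\sim CES_N(\boldsymbol\mu,\boldsymbol\Sigma,h)$, $l=1,\dots,L$, are independent and identically distributed (i.i.d.) unless otherwise stated. They can be written as

$$\mathbf z_l=\boldsymbol\mu+\sqrt{\mathcal Q_l}\,\boldsymbol\Sigma^{1/2}\mathbf u_l. \tag{1}$$

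The directions $\mathbf u_l$ are i.i.d., uniform on the complex unit sphere and independent of the modular variates $\mathcal Q_l$, whose density is proportional to $q^{N-1}h(q)$. The matrices $\mathbf U_l=\mathbf u_l\mathbf u_l^H-\mathbf I/N$ have zero mean, and by [2, Lemma 1]

$$E\{\langle\mathbf A,\mathbf U_l\rangle^2\}=\frac{\|\mathbf A\|^2}{N(N+1)},\qquad \mathbf A\in\mathcal H_0. \tag{2}$$

**Definition II.1.** Let $h$ be locally absolutely continuous on $(0,\infty)$ and let $\psi=h'/h$. We call $h$ *regular for the mean* if $E\{\mathcal Q\psi(\mathcal Q)^2\}<\infty$, and *regular for the scatter* if $E\{\mathcal Q^2\psi(\mathcal Q)^2\}<\infty$.

For one snapshot, the bound of [1, Sec. III] on the mean is

$$\mathrm{SCRB}(\boldsymbol\mu|h)=\frac{N}{E\{\mathcal Q\psi(\mathcal Q)^2\}}\boldsymbol\Sigma. \tag{3}$$

Under the constraint $\mathrm{tr}\,\boldsymbol\Sigma=N$, the bound on the scatter matrix is determined by

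$$\mathrm{vec}(\mathbf C)^H\,\mathrm{SCRB}(\boldsymbol\Sigma|h)\,\mathrm{vec}(\mathbf C)=\frac{N(N+1)}{E\{\mathcal Q^2\psi(\mathcal Q)^2\}}\|\tilde{\mathbf C}\|^2, \tag{4}$$

where $\mathbf C$ is any Hermitian matrix and

$$\tilde{\mathbf C}=\boldsymbol\Sigma^{1/2}\mathbf C\boldsymbol\Sigma^{1/2}-N^{-1}\mathrm{tr}(\mathbf C\boldsymbol\Sigma)\boldsymbol\Sigma\in\mathcal H_0 .$$

To obtain this form, let $\mathbf E\in\mathcal H_0$ be a perturbation of $\boldsymbol\Sigma$ and let $\mathbf A$ be the traceless part of $\boldsymbol\Sigma^{-1/2}\mathbf E\boldsymbol\Sigma^{-1/2}$. The information of [1] in direction $\mathbf E$ is $E\{\mathcal Q^2\psi^2\}\|\mathbf A\|^2/(N(N+1))$, and $\mathrm{tr}(\mathbf{CE})=\langle\tilde{\mathbf C},\mathbf A\rangle$.

Let $h$ be regular for the scatter, let $f$ be the density of $y=\ln\mathcal Q$, and put $\sigma=-f'/f$ and $J=E\{\sigma(y)^2\}$. Since $-\mathcal Q\psi(\mathcal Q)=N+\sigma(y)$ and $E\{\sigma(y)\}=0$, we have $E\{\mathcal Q^2\psi^2\}=N^2+J$. Moreover,

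$$\inf_{\phi\in C_c^\infty(\mathbb R)}\Big[(1-E\{\phi'(y)\})^2+N^2E\{\phi(y)^2\}\Big]=\frac{N^2}{N^2+J}. \tag{5}$$

Indeed, $E\{\phi'\}=E\{\sigma\phi\}$, the space $C_c^\infty$ is dense in $L^2(f)$, and the minimizer in $L^2(f)$ is $\sigma/(N^2+J)$.

## III. The trade-off for the constrained scatter matrix

In this section $N\ge2$ and $\boldsymbol\mu=\mathbf 0$ is known. Estimators $\mathbf V$ are built with unit determinant and then rescaled to $\hat{\boldsymbol\Sigma}=N\mathbf V/\mathrm{tr}\,\mathbf V$. As in [1], we take $\mathrm{tr}\,\boldsymbol\Sigma=N$ and

$$\mathbf{MSE}(\mathbf V)=E\{\mathrm{vec}(\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\,\mathrm{vec}(\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma)^H\}.$$

Tyler's estimator minimizes $\operatorname{ave}_l\ln(\mathbf z_l^H\mathbf T^{-1}\mathbf z_l)$ over positive definite $\mathbf T$ with $|\mathbf T|=1$. For $L>N$ it almost surely exists, is unique, and satisfies $\mathbf T=N\operatorname{ave}_l\mathbf z_l\mathbf z_l^H/(\mathbf z_l^H\mathbf T^{-1}\mathbf z_l)$ [2]–[4]. The next definition also covers finite-sample refinements of it, so that our result does not rest on a second-order defect of this particular estimator.

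**Definition III.1.** A *benchmark* is a sequence of unit-determinant estimators $\mathbf T$, $L>N$, with the following properties. In (B2) and (B3), $\boldsymbol\Sigma=\mathbf I$, $\boldsymbol\Delta=\ln\mathbf T$ and $\bar{\mathbf U}=\operatorname{ave}_l\mathbf U_l$.

- **(B1)** $\mathbf T$ is a symmetric function of the complex lines spanned by the snapshots. It becomes $\mathbf{BTB}^H$ when they are multiplied by a matrix $\mathbf B$ whose determinant has modulus one.
- **(B2)** $\sqrt L\,(\boldsymbol\Delta-(N+1)\bar{\mathbf U})\to\mathbf 0$ in probability.
- **(B3)** $\limsup_L E\{(1+\sqrt L\|\boldsymbol\Delta\|)^ke^{k\|\boldsymbol\Delta\|}\}<\infty$ for every $k$.

Appendix B shows that Tyler's estimator is a benchmark.

**Theorem III.1.** *For every benchmark $\mathbf T$ there is an estimator $\mathbf V$, depending on neither $\boldsymbol\Sigma$ nor $h$ and with the equivariance in (B1), such that:*

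*(a) For every $L>N$, every $\boldsymbol\Sigma$ and every $h$,*

$$\mathbf{MSE}(\mathbf V)\preceq\mathbf{MSE}(\mathbf T).$$

*This remains true for arbitrary positive $\mathcal Q_1,\dots,\mathcal Q_L$ that are independent of the directions. The inequality between the traces is strict for $L\ge L_1$, where $L_1$ depends only on $N$ and on the benchmark.*

*(b) For every $\boldsymbol\Sigma$ and every $h$ regular for the scatter, $L\cdot\mathbf{MSE}(\mathbf V)\to\mathrm{SCRB}(\boldsymbol\Sigma|h)$.*

Part (a) includes deterministic textures, dependent textures and the zero-mean Elliptical Vector model of [1]. The proof has four steps:

- *A.* Correct the benchmark by means of a vector field on $\mathbb R^L$.
- *B.* Bound the resulting change in risk.
- *C.* Construct a field that always gains and a field that is efficient.
- *D.* Combine the two fields.

### A. The corrected estimator

Define the statistics

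$$\hat y_l=\ln(\mathbf z_l^H\mathbf T^{-1}\mathbf z_l),\qquad \mathbf v_l=e^{-\hat y_l/2}\mathbf T^{-1/2}\mathbf z_l,\qquad \mathbf X_l=\mathbf v_l\mathbf v_l^H-\operatorname{ave}_m\mathbf v_m\mathbf v_m^H .$$

For a smooth field $\mathbf w:\mathbb R^L\to\mathbb R^L$, put

$$\mathbf V[\mathbf w]=\mathbf T^{1/2}e^{\mathbf A}\mathbf T^{1/2},\qquad \mathbf A=N(N+1)\operatorname{ave}_l w_l(\hat{\mathbf y})\mathbf X_l\in\mathcal H_0. \tag{6}$$

A transformation as in (B1) leaves $\hat{\mathbf y}$ unchanged and multiplies every $\mathbf v_l$ by the unitary matrix $(\mathbf{BTB}^H)^{-1/2}\mathbf{BT}^{1/2}$. Hence (6) is equivariant.

We may therefore compute all estimators from the whitened data $e^{y_l/2}\mathbf u_l$, where $y_l=\ln(\mathcal Q_l|\boldsymbol\Sigma|^{1/N})$. The additive constant in $y_l$ does not affect (5). For these data,

$$\hat{\mathbf y}=\mathbf y+\boldsymbol\xi,\qquad \xi_l=\ln(\mathbf u_l^H\mathbf T^{-1}\mathbf u_l),$$

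and $\mathbf T$, $\boldsymbol\xi$ and the $\mathbf X_l$ depend only on the directions. If $\mathbf G$ is the estimate from the whitened data, then $[\mathrm{tr}\,\mathbf C(\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma)]^2$ equals

$$\ell(\mathbf G)=\left(\frac{\mathrm{tr}(\tilde{\mathbf C}\mathbf G)}{N^{-1}\mathrm{tr}(\boldsymbol\Sigma\mathbf G)}\right)^2. \tag{7}$$

Since $\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma$ is Hermitian, every quadratic form of $\mathbf{MSE}$ is a sum of two expectations of this type. It thus suffices to study (7) with $\|\tilde{\mathbf C}\|=1$. By (2), (B2) and (B3),

$$L\,E\{\ell(\mathbf T)\}\to(N+1)/N. \tag{8}$$

### B. A risk inequality with a weighted error

Let $L\ge4$, let $S$ range over the four-element subsets of $\{1,\dots,L\}$, and define

$$\varrho_S=1+\sum_{l\in S}y_l^2,\qquad \omega(\mathbf y)=\operatorname{ave}_S\varrho_S^{-3/2}\in(0,1].$$

Let $\mathcal W(M)$ be the set of smooth fields such that, for all $\mathbf y$,

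$$\max_{l,m}\big(|w_l|+|\partial_mw_l|\big)\le M,\qquad \operatorname{ave}_l\Big[w_l^2+\sum_m|\partial_mw_l|+\sum_{m,n}|\partial_m\partial_nw_l|\Big]\le M\omega. \tag{9}$$

The empirical counterpart of the criterion in (5) is

$$\mathcal R[\mathbf w](\mathbf y)=(1-\operatorname{ave}_l\partial_lw_l)^2+N^2\operatorname{ave}_lw_l^2 .$$

It is convex in $\mathbf w$.

**Lemma III.1.** *For each $M$ there is a sequence $\eta_L\to0$ such that, for all sufficiently large $L$, simultaneously for all $\mathbf w\in\mathcal W(M)$, all $\mathbf y\in\mathbb R^L$ and all losses (7) with $\|\tilde{\mathbf C}\|=1$,*

$$\frac{LN}{N+1}\,E\{\ell(\mathbf V[\mathbf w])-\ell(\mathbf T)\mid\mathbf y\}\le\mathcal R[\mathbf w](\mathbf y)-1+\eta_L\,\omega(\mathbf y). \tag{10}$$

The proof is in Appendix A. The factor $\omega(\mathbf y)$ in the error is essential, because the gain available at $\mathbf y$ has no positive lower bound.

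### C. Two vector fields

*1) A field that always gains.* Let $b=1/(16+4N^2)$ and

$$w_l^0(\mathbf y)=4b\operatorname{ave}_{S\ni l}\,y_l\varrho_S^{-3/2}.$$

The first and second derivatives of $y_l\varrho_S^{-3/2}$ are $O(\varrho_S^{-3/2})$. Differentiation and Jensen's inequality give

$$\operatorname{ave}_l\partial_lw_l^0=b\operatorname{ave}_S\big(\varrho_S^{-3/2}+3\varrho_S^{-5/2}\big)\in[b\omega,4b\omega],\qquad \operatorname{ave}_l(w_l^0)^2\le4b^2\omega.$$

So $\mathbf w^0$ satisfies (9) with a constant independent of $L$, and

$$\mathcal R[\mathbf w^0]-1\le(-2b+16b^2+4N^2b^2)\,\omega=-b\,\omega. \tag{11}$$

*2) A field that fits the score.* Fix a sequence $\phi_1,\phi_2,\dots$ that is dense in $C_c^\infty(\mathbb R)$ for the norm $\sup|\phi|+\sup|\phi'|$. For an integer $K\ge1$, let $\boldsymbol\phi=(\phi_1,\dots,\phi_K)^T$ and

$$R_K(\boldsymbol\alpha)=\big(1-\boldsymbol\alpha^T\operatorname{ave}_l\boldsymbol\phi'(y_l)\big)^2+N^2\operatorname{ave}_l\big(\boldsymbol\alpha^T\boldsymbol\phi(y_l)\big)^2.$$

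Let $\hat{\boldsymbol\alpha}(\mathbf y)$ minimize $R_K(\boldsymbol\alpha)+\|\boldsymbol\alpha\|^2/K$. Comparison with $\boldsymbol\alpha=\mathbf 0$ gives $0\le R_K(\hat{\boldsymbol\alpha})\le1$.

Take a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$\zeta(\mathbf y)=\operatorname{ave}_S\prod_{m\in S}\chi(y_m/K),\qquad w_l^K(\mathbf y)=\zeta(\mathbf y)\,\hat{\boldsymbol\alpha}(\mathbf y)^T\boldsymbol\phi(y_l).$$

Each term of $\zeta$ is supported where $\varrho_S\le1+16K^2$. Therefore

$$\zeta+\sum_m|\partial_m\zeta|+\sum_{m,n}|\partial_m\partial_n\zeta|\le c_K\,\omega,$$

with $c_K$ independent of $L$ and $\mathbf y$. The vector $\hat{\boldsymbol\alpha}$ is a smooth function of finitely many averages of $C_c^\infty$ functions. So $\|\hat{\boldsymbol\alpha}\|$, $\sum_m\|\partial_m\hat{\boldsymbol\alpha}\|$ and $\sum_{m,n}\|\partial_m\partial_n\hat{\boldsymbol\alpha}\|$ are bounded uniformly in $L$ and $\mathbf y$. It follows that $\mathbf w^K$ satisfies (9) with a constant depending only on $K$ and $N$.

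The same bounds show that the derivatives of $\zeta\hat{\boldsymbol\alpha}$ contribute $O(\omega/L)$ to $\operatorname{ave}_l\partial_lw_l^K$. Enlarging $c_K$ and using the convexity of $R_K$, we obtain

$$\mathcal R[\mathbf w^K]\le R_K(\zeta\hat{\boldsymbol\alpha})+\frac{c_K\omega}{L}\le1-\zeta\,\big(1-R_K(\hat{\boldsymbol\alpha})\big)+\frac{c_K\omega}{L}. \tag{12}$$

### D. Proof of Theorem III.1

Let $\bar{\mathbf w}^K=(1-K^{-1})\mathbf w^K+K^{-1}\mathbf w^0$. By (10)–(12) and the convexity of $\mathcal R$, there is an $L_K$ such that, for all $L\ge L_K$, all $\mathbf y$ and all normalized losses (7),

$$\frac{LN}{N+1}E\{\ell(\mathbf V[\bar{\mathbf w}^K])-\ell(\mathbf T)\mid\mathbf y\}\le-(1-K^{-1})\,\zeta\,\big(1-R_K(\hat{\boldsymbol\alpha})\big)-\frac{b\,\omega}{2K}<0. \tag{13}$$

Take the $L_K$ strictly increasing. Set $\mathbf V=\mathbf T$ for $L<L_1$, and $\mathbf V=\mathbf V[\bar{\mathbf w}^K]$ for $L_K\le L<L_{K+1}$. Averaging (13) over any law of $\mathbf y$ proves (a).

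For (b), the $y_l$ are i.i.d. and $K\to\infty$ with $L$, so $E\{\zeta\}\to1$. Fix $k$ and compare $\hat{\boldsymbol\alpha}$ with the $k$-th coordinate vector. This gives

$$\limsup_LE\{R_K(\hat{\boldsymbol\alpha})\}\le(1-E\{\phi_k'(y_1)\})^2+N^2E\{\phi_k(y_1)^2\}.$$

Taking the infimum over $k$ and using (5), (8) and (13), we find

$$\limsup_L L\,E\{\ell(\mathbf V)\}\le\frac{N+1}{N}\cdot\frac{N^2}{N^2+J}=\frac{N(N+1)}{E\{\mathcal Q^2\psi^2\}}.$$

For the reverse inequality, fix $h$ and the determinant of the scatter matrix. This is a regular parametric model with information $E\{\mathcal Q^2\psi^2\}/(N(N+1))$ in each unit direction of $\mathcal H_0$. By equivariance, $\mathbf V$ is a regular estimator along every subsequence on which its normalized error converges in law. The convolution theorem [21, Sec. 2.3] and Fatou's lemma then give the same constant as a lower bound. Comparison with (4) proves (b). ∎

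### E. A closed-form estimator for small samples

The threshold $L_1$ above is not explicit. An explicit range of sample sizes is available for the scale-free Stein loss

$$\ell_{\mathrm S}(\hat{\boldsymbol\Sigma},\boldsymbol\Sigma)=\ln\big(N^{-1}\mathrm{tr}(\boldsymbol\Sigma^{-1}\hat{\boldsymbol\Sigma})\big)-N^{-1}\ln|\boldsymbol\Sigma^{-1}\hat{\boldsymbol\Sigma}|.$$

**Theorem III.2.** *Let $\mathbf T$ be Tyler's estimator and let $L\ge\max(N+1,4)$. There are $a,\epsilon>0$, depending only on $N$ and $L$, such that the estimator (6) with*

$$\mathbf w(\mathbf y)=\frac{\epsilon\,\mathbf y^\circ}{a^2+\|\mathbf y^\circ\|^2}$$

*has strictly smaller $\ell_{\mathrm S}$-risk than $\mathbf T$. This holds for every $\boldsymbol\Sigma$ and all positive modular variates independent of the directions.*

*Proof.* We use the whitened data, condition on $\mathbf y$, and allow constants to depend on $N$ and $L$. All moments of $\boldsymbol\xi$ are finite (Appendix B). We have $\operatorname{ave}_l\mathbf v_l\mathbf v_l^H=\mathbf I/N$ and $\mathbf v_l^H\mathbf T\mathbf v_l=e^{-\xi_l}$. Hence $\mathrm{tr}\,\mathbf T=N\operatorname{ave}_le^{-\xi_l}$, and the risk of $\mathbf T$ is finite.

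Put $p_l=e^{-\xi_l}/\sum_me^{-\xi_m}$. For $a\ge1$ and small $\epsilon$ we have $\|\mathbf A\|\le1$, so $e^{\mathbf A}\preceq\mathbf I+\mathbf A+\mathbf A^2$. The change in loss is then

$$\ln\frac{\mathrm{tr}(\mathbf Te^{\mathbf A})}{\mathrm{tr}\,\mathbf T}\le(N+1)\sum_lp_l^\circ\,w_l(\mathbf y+\boldsymbol\xi)+\|\mathbf A\|^2. \tag{14}$$

By exchangeability, $E\{\mathbf p^\circ\}=\mathbf 0$ and $E\{\mathbf p^\circ\boldsymbol\xi^{\circ T}\}=-\kappa(\mathbf I_L-\mathbf{11}^T/L)$, where

$$(L-1)\kappa=E\Big\{\sum_l(p_l-L^{-1})\ln(Lp_l)\Big\}.$$

Every summand is nonnegative. If all the $p_l$ are equal, Tyler's equation forces $\mathbf u_l^H(\sum_m\mathbf u_m\mathbf u_m^H)^{-1}\mathbf u_l=N/L$ for all $l$. This fails near any configuration in which $L-1$ directions span a hyperplane and the last is orthogonal to it, since the last value is then close to one. Hence $\kappa>0$.

Let $\rho(\mathbf y)^2=a^2+\|\mathbf y^\circ\|^2$. Then $\|\mathbf w\|\le\epsilon/\rho$, the second derivatives of $\mathbf w$ are $O(\epsilon/\rho^3)$, and

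$$\sum_l\partial_lw_l=\epsilon\Big(\frac{L-1}{\rho^2}-\frac{2\|\mathbf y^\circ\|^2}{\rho^4}\Big)\ge\frac{\epsilon(L-3)}{\rho^2}.$$

Also $\rho(\mathbf y+t\boldsymbol\xi)^{-1}\le(1+\|\boldsymbol\xi\|)/\rho(\mathbf y)$ for $0\le t\le1$. By Taylor's formula, the expectation of (14) is at most

$$\frac{\epsilon}{\rho(\mathbf y)^2}\Big[-(N+1)(L-3)\kappa+\frac ca+c\,\epsilon\Big].$$

For large $a$ and small $\epsilon$, this is negative for every $\mathbf y$. ∎

## IV. The trade-off for the mean vector

Now $N\ge1$, and $\boldsymbol\mu$, $\boldsymbol\Sigma$ and $h$ are all unknown. We use the other normalization of [1], $E\{\mathcal Q\}=N$, so that $\boldsymbol\Sigma$ is the covariance matrix. We assume a known power bound $\mathrm{tr}\,\boldsymbol\Sigma\le s$, where $s$ is arbitrary. Define

$$\mathcal E_L(\hat{\boldsymbol\mu}|\boldsymbol\Sigma,h)=L\sup_{\boldsymbol\mu}E\{\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2\}.$$

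The sample mean $\bar{\mathbf z}$ has $\mathcal E_L=\mathrm{tr}\,\boldsymbol\Sigma$ for every $h$.

**Definition IV.1.** An estimator is *$\varepsilon_L$-robust* if $\mathcal E_L(\hat{\boldsymbol\mu}|\boldsymbol\Sigma,h)\le\mathrm{tr}\,\boldsymbol\Sigma+\varepsilon_L$ for every $L$ and every pair $(\boldsymbol\Sigma,h)$ as above.

The Kullback-Leibler divergence of $CES_N(\mathbf 0,\boldsymbol\Sigma,h)$ from $CN(\mathbf 0,\boldsymbol\Sigma)$ is

$$D(h)=E\{\ln h(\mathcal Q)\}+N\ln(\pi e)\in[0,\infty].$$

**Theorem IV.1.** *Let $\varepsilon_L\ge0$ and $-L^{-1}\ln\varepsilon_L\to r\in[0,\infty]$.*

*(a) If $D(h)<r$, every $\varepsilon_L$-robust estimator satisfies*

$$\liminf_L\mathcal E_L(\hat{\boldsymbol\mu}|\boldsymbol\Sigma,h)\ge\mathrm{tr}\,\boldsymbol\Sigma.$$

*(b) There is a translation-equivariant $\varepsilon_L$-robust estimator such that*

$$\lim_L\mathcal E_L(\hat{\boldsymbol\mu}|\boldsymbol\Sigma,h)=\mathrm{tr}\,\mathrm{SCRB}(\boldsymbol\mu|h)$$

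*for every $h$ that is regular for the mean and has $D(h)>r$.*

*Both statements hold for every $\boldsymbol\Sigma$ with $\mathrm{tr}\,\boldsymbol\Sigma\le s$.*

We identify $\mathbb C^N$ with $\mathbb R^{2N}$. For a known joint noise law with finite second moments, the *Pitman estimator* is $\bar{\mathbf z}-E_{\boldsymbol\mu=\mathbf 0}\{\bar{\mathbf z}\mid\text{residuals}\}$, where the residuals are the vectors $\mathbf z_l-\bar{\mathbf z}$. We use three classical facts.

- **(F1)** The Pitman estimator has the least MSE among translation-equivariant estimators, and it is minimax among all estimators [22].
- **(F2)** For $m$ i.i.d. observations with finite second moment and finite Fisher information matrix, $m$ times its MSE converges to the trace of the inverse information [23]. For CES data this limit is the trace of (3).
- **(F3)** For $m\ge3$ i.i.d. observations with zero-mean noise, it coincides with the sample mean only if the noise is Gaussian, possibly degenerate. This is the theorem of [24], applied to each real projection.

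### A. The lower bound

Let $P=CES_N(\mathbf 0,\boldsymbol\Sigma,h)$ and $G=CN(\mathbf 0,\boldsymbol\Sigma)$. Choose $D(h)<r_1<r_2<r$ and put $\beta=e^{Lr_2}$. Let $\bar{\mathbf z}+\mathbf a$ be the Pitman estimator for the noise law $(P^L+\beta G^L)/(1+\beta)$. The vector $\mathbf a$ is a function of the residuals, so it is independent of $\bar{\mathbf z}$ under $G^L$.

For an $\varepsilon_L$-robust $\hat{\boldsymbol\mu}$, the minimax property in (F1) gives

$$\mathcal E_L(\hat{\boldsymbol\mu}|\boldsymbol\Sigma,h)+\beta\varepsilon_L\ge LE_P\{\|\bar{\mathbf z}+\mathbf a\|^2\}+\beta LE_G\{\|\mathbf a\|^2\}. \tag{15}$$

Comparing the Pitman estimator with $\bar{\mathbf z}$ shows that the right side is at most $\mathrm{tr}\,\boldsymbol\Sigma$. Hence, for each $\eta>0$,

$$P^L\big(\sqrt L\|\mathbf a\|>\eta\big)\le P^L\Big(\frac{dP^L}{dG^L}>e^{Lr_1}\Big)+\frac{e^{Lr_1}\,\mathrm{tr}\,\boldsymbol\Sigma}{\beta\eta^2}.$$

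The first term tends to zero by the law of large numbers, and the second because $r_1<r_2$. Thus $\sqrt L(\bar{\mathbf z}+\mathbf a)$ converges in law to $G$ under $P^L$. Since $\beta\varepsilon_L\to0$, Fatou's lemma and (15) prove (a). ∎

### B. An estimator that matches the lower bound

If $r=\infty$, the sample mean satisfies (b), so let $r<\infty$. Let $\mathcal S$ be the set of laws $P$ on $\mathbb R^{2N}$ that are symmetric about zero and have $v(P)=E_P\{\|\mathbf z\|^2\}\le s$. In the weak topology, $\mathcal S$ is compact and $v$ is lower semicontinuous. The Gaussian laws in $\mathcal S$, including the degenerate ones, form a compact subset $\mathcal N$.

Almost all snapshots are needed to test Gaussianity with the full error exponent, and almost all are needed to estimate efficiently. The construction uses the same snapshots for both tasks.

*1) Estimators on small groups.* For odd $m\ge3$, consider the estimators

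$$\mathbf t(\mathbf z_1,\dots,\mathbf z_m)=\text{coordinatewise median}+\mathbf k(\text{residuals}).$$

Here $\mathbf k$ ranges over a countable, uniformly dense subset of the odd, continuous, compactly supported functions. Let $\mathcal T$ be the resulting countable family, over all $m$, and put $\mathcal V(\mathbf t,P)=mE_P\{\|\mathbf t\|^2\}$. Every $\mathbf t$ is odd and translation-equivariant.

Each coordinate of the median is bounded in modulus by the second largest of the $\|\mathbf z_l\|$. That value exceeds $u$ with probability at most $m^2s^2/u^4$. So $\|\mathbf t\|^2$ is uniformly integrable over $\mathcal S$, and $\mathcal V(\mathbf t,\cdot)$ is continuous.

For $P\in\mathcal S$, the Pitman estimator minus the median is an odd, square-integrable function of the residuals. It can be approximated in mean square by the functions $\mathbf k$. By (F3),

$$\inf_{\mathbf t\in\mathcal T}\mathcal V(\mathbf t,P)<v(P)\qquad\text{for all }P\in\mathcal S\setminus\mathcal N. \tag{16}$$

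If $P$ is CES and regular for the mean, (F2) gives

$$\inf_{\mathbf t\in\mathcal T}\mathcal V(\mathbf t,P)\le\mathrm{tr}\,\mathrm{SCRB}(\boldsymbol\mu|h). \tag{17}$$

*2) Tests that are blind to signs.* For a group of $m\ge2$ snapshots, form the Helmert residuals $\mathbf x_i$ and the statistic $F$:

$$\mathbf x_i=\sqrt{\tfrac{i-1}{i}}\,\big(\mathbf z_i-\operatorname{ave}_{l<i}\mathbf z_l\big),\qquad F=\sum_{i=2}^m\varphi(\mathbf x_i).$$

Here $\varphi$ ranges over a countable, uniformly dense subset of the even, continuous, compactly supported functions. The statistic $F$ does not change if the group is translated or multiplied by $-1$. Under any $G\in\mathcal N$, the $\mathbf x_i$ are i.i.d. with law $G$.

A *test* is a finite list of triples $(m_j,F_j,\vartheta_j)$, with $\vartheta_j$ rational, such that the continuous function

$$I(P)=\max_j\,m_j^{-1}\big(\vartheta_j-\ln E_P\{e^{F_j}\}\big)$$

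exceeds $r$ everywhere on $\mathcal N$. There are countably many tests. Consider a sample whose size $L'$ is divisible by every $m_j$. It *passes* the test if, for each $j$, the average of $F_j$ over consecutive disjoint groups of size $m_j$ is at least $\vartheta_j$. Markov's inequality gives

$$P^{L'}(\text{pass})\le e^{-L'I(P)}. \tag{18}$$

Let $P\in\mathcal S$ be CES with $D(h)>r$. We claim that some test is passed with probability tending to one.

Fix $G\in\mathcal N$. The Gaussian law closest to $P$ in divergence is the one with the same covariance, so $\mathrm{KL}(P\|G)>r$. This divergence is the supremum of $E_P\{\varphi\}-\ln E_G\{e^\varphi\}$ over bounded continuous $\varphi$ [25, Lemma 6.2.13]. Taking the even part of $\varphi$ does not decrease this expression. After truncation and uniform approximation, we obtain a $\varphi$ in our countable set for which it exceeds $r$.

Under $P$, the law of $\mathbf x_i$ tends to $P$ as $i\to\infty$. So for large $m$ there is a rational $\vartheta<E_P\{F\}$ with $\vartheta-\ln E_G\{e^F\}>mr$. The last inequality persists in a neighborhood of $G$. A finite cover of $\mathcal N$ yields a test, and the law of large numbers proves the claim.

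*3) The estimator at stage $K$.* Take the first $K$ tests. By compactness there is a $\gamma>0$ such that the open set

$$\mathcal U=\{P\in\mathcal S:\ I(P)>r+\gamma\text{ for each of these tests}\}$$

contains $\mathcal N$. The sets $\{P:\mathcal V(\mathbf t,P)<v(P)-\eta\}$, with $\mathbf t\in\mathcal T$ and $\eta>0$, are open. By (16) they cover the compact set $\mathcal S\setminus\mathcal U$. Hence there are $0<\eta\le1/K$ and a finite family $\mathcal T_K$, containing the first $K$ members of $\mathcal T$, such that

$$\min_{\mathbf t\in\mathcal T_K}\mathcal V(\mathbf t,P)<v(P)-\eta\qquad\text{for all }P\in\mathcal S\setminus\mathcal U. \tag{19}$$

Let $B$ be a common multiple of all group sizes in these tests and estimators. Divide the snapshots into blocks of size $B$, with fewer than $B$ left over. Apply an estimator to a block by averaging it over consecutive disjoint groups. This preserves $\mathcal V$, because $E_P\{\mathbf t\}=\mathbf 0$.

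Reserve a fixed number of pairs of blocks for training. Let $\hat{\mathbf t}\in\mathcal T_K$ minimize the average over these pairs of

$$\tfrac B2\,\|\mathbf t(\text{first block})-\mathbf t(\text{second block})\|^2.$$

This quantity has mean $\mathcal V(\mathbf t,P)$ and is uniformly integrable over $\mathcal S$. Its average therefore converges in mean, uniformly over $\mathcal S$. We can thus choose the number of pairs, independently of $L$, so that

$$E\{\mathcal V(\hat{\mathbf t},P)\}\le\min_{\mathbf t\in\mathcal T_K}\mathcal V(\mathbf t,P)+\eta\qquad\text{for all }P\in\mathcal S. \tag{20}$$

Call the other $n$ blocks *working blocks*. Let $\bar{\mathbf z}_i$ be the mean of the $i$-th of them, and let $\hat{\mathbf t}_i$ be the value of $\hat{\mathbf t}$ on it. Set $\tau_i=1$ if the *other* $n-1$ working blocks together pass at least one of the $K$ tests, and $\tau_i=0$ otherwise. The estimator is

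$$\hat{\boldsymbol\mu}=\bar{\mathbf z}+\frac BL\sum_{i=1}^n\tau_i\,(\hat{\mathbf t}_i-\bar{\mathbf z}_i). \tag{21}$$

*4) The exact risk.* The estimator (21) is translation-equivariant, so let $\boldsymbol\mu=\mathbf 0$. Then $L\hat{\boldsymbol\mu}$ is the sum of the non-working snapshots and of the terms

$$B\big[\tau_i\hat{\mathbf t}_i+(1-\tau_i)\bar{\mathbf z}_i\big],\qquad i=1,\dots,n.$$

Changing the sign of the $i$-th working block preserves the law of the data. It changes the sign of the $i$-th term and leaves every other term unchanged, because the tests are blind to signs. All cross terms therefore vanish. Moreover, $\tau_i$, $\hat{\mathbf t}$ and the $i$-th block are independent. Consequently

$$\mathcal E_L=v(P)+\frac{nB}{L}\,E\{\tau_1\}\,\big[E\{\mathcal V(\hat{\mathbf t},P)\}-v(P)\big]. \tag{22}$$

If $P\notin\mathcal U$, the bracket is negative by (19) and (20). If $P\in\mathcal U$, then (18) gives

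$$\mathcal E_L-v(P)\le c_K\,e^{-(n-1)B(r+\gamma)}.$$

For fixed $K$, the difference $L-(n-1)B$ is bounded. So there is an $L_K'$ beyond which the last bound is at most $\varepsilon_L$ and $(n-1)B\ge(1-1/K)L$. Take the $L_K'$ strictly increasing. Use the sample mean for $L<L_1'$ and stage $K$ for $L_K'\le L<L'_{K+1}$. The resulting estimator is $\varepsilon_L$-robust, even over all of $\mathcal S$.

Finally, let $h$ be regular for the mean with $D(h)>r$. The test found in step 2 is eventually included, so $E\{\tau_1\}\to1$. Every fixed $\mathbf t\in\mathcal T$ is eventually included as well. By (17), (20) and (22), $\limsup_L\mathcal E_L\le\mathrm{tr}\,\mathrm{SCRB}(\boldsymbol\mu|h)$. The reverse inequality follows from (F1) and (F2). This proves (b). ∎

## V. An example: complex $t$-distributed data

Consider the complex $t$-distribution with shape parameter $\lambda$. The expectations in (3) and (4) are evaluated in [1, Sec. VI].

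### A. The scatter matrix

The limiting ratio between the MSE of the estimator in Theorem III.1 and that of Tyler's estimator is

$$\frac{N(N+\lambda+1)}{(N+1)(N+\lambda)}.$$

It tends to $N/(N+1)$ as $\lambda\to\infty$ and to one as $\lambda\to0$. Even within this family, then, there is no fixed margin that could absorb an additive approximation error. The setting $N=8$, $L=24$ simulated in [1] is covered, for the Stein loss, by Theorem III.2.

### B. The mean vector

For $\lambda>1$ and $E\{\mathcal Q\}=N$, the variable $(\lambda-1)/(\lambda-1+\mathcal Q)$ is $\mathrm{Beta}(\lambda,N)$. This gives

$$D(h)=N+\sum_{k=0}^{N-1}\Big[\ln\frac{\lambda+k}{\lambda-1}-\frac{\lambda+N}{\lambda+k}\Big],\qquad \frac{\mathrm{tr}\,\mathrm{SCRB}(\boldsymbol\mu|h)}{\mathrm{tr}\,\boldsymbol\Sigma}=\frac{(\lambda-1)(N+\lambda+1)}{\lambda(N+\lambda)}<1.$$

For $N=8$ and $\lambda=2$, we have $D(h)\approx2.51$. The best limiting value of $\mathcal E_L$ is $0.55\,\mathrm{tr}\,\boldsymbol\Sigma$ when $r<D(h)$, and $\mathrm{tr}\,\boldsymbol\Sigma$ when $r>D(h)$.

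The two ends of the family give two consequences of Theorem IV.1.

- As $\lambda\downarrow1$, the ratio tends to zero, while $D(h)$ is finite for each $\lambda$. Exact robustness ($\varepsilon_L=0$) therefore raises the bound (3) by an arbitrarily large factor.
- Let $\varepsilon_L\to0$. An $\varepsilon_L$-robust estimator that attains the SCRB at *every* generator regular for the mean exists if and only if $\ln(1/\varepsilon_L)=o(L)$. Sufficiency is part (b) with $r=0$, the Gaussian case being covered by robustness and (F1). Necessity follows by applying the proof of part (a) along a subsequence, since $D(h)\to0$ as $\lambda\to\infty$.

## VI. Conclusion

We have determined the effect on the bounds of [1] of requiring robustness to the density generator at every sample size. For the scatter matrix with known mean, the requirement costs no asymptotic efficiency. For the mean vector under a power bound, the best limiting MSE jumps from the SCRB to the Gaussian bound when the robustness exponent $r$ crosses $D(h)$.

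The two efficient estimators are existence results: their tuning thresholds are not explicit, and we give no rate of convergence to the bound. The boundary case $D(h)=r>0$, the case $(N,L)=(2,3)$ in Theorem III.2, and exact domination for the scatter matrix with unknown mean are not settled here.

## Appendix A: Proof of Lemma III.1

Fix $\mathbf y$, so that expectations are over the directions only. The field, its derivatives and $\omega$ are evaluated at $\mathbf y$. Put $d=\operatorname{ave}_l\partial_lw_l$, so that $|d|\le M\omega$, and put $\nu=N(N+1)$.

We write $O_*(x)$ for a random quantity whose $k$-th absolute moment is $O(x^k)$ for each fixed $k$, as $L\to\infty$. All estimates are uniform in $\mathbf y$, in $\mathbf w\in\mathcal W(M)$ and in the loss. By (B3) and Hoeffding's inequality, $\boldsymbol\Delta$ and $\bar{\mathbf U}$ are $O_*(L^{-1/2})$.

*1) Expansion of the correction.* We have $|\xi_l|\le\|\boldsymbol\Delta\|$ and

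$$\xi_l=-\langle\mathbf U_l,\boldsymbol\Delta\rangle+O(\|\boldsymbol\Delta\|^2),\qquad \mathbf v_l\mathbf v_l^H=\mathbf u_l\mathbf u_l^H+\Gamma(\mathbf u_l)\boldsymbol\Delta+O(\|\boldsymbol\Delta\|^2), \tag{23}$$

where the linear maps $\Gamma(\mathbf u)$ are uniformly bounded. These relations follow from smoothness when $\|\boldsymbol\Delta\|\le1$, and they are immediate otherwise. In particular, $\mathbf X_l=\mathbf U_l+O(\|\boldsymbol\Delta\|+\|\bar{\mathbf U}\|)$.

The triangle inequality for $\sqrt{\varrho_S}$ gives $\omega(\mathbf y+t\boldsymbol\xi)\le(1+2\|\boldsymbol\Delta\|)^3\omega(\mathbf y)$ for $0\le t\le1$. Expanding $w_l(\mathbf y+\boldsymbol\xi)$ to first order and using (9), we get

$$\mathbf A=\mathbf A_0-d\,\boldsymbol\Delta-\mathcal Z\boldsymbol\Delta+O_*(\omega/L), \tag{24}$$

where

$$\mathbf A_0=\nu\operatorname{ave}_lw_l\mathbf X_l,\qquad \mathcal Z=\frac{\nu}{L}\sum_{l,m}(\partial_mw_l)\,\mathcal Z_{lm}.$$

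Here $\mathcal Z_{lm}$ is the operator $\mathbf E\mapsto\langle\mathbf U_m,\mathbf E\rangle\mathbf U_l$ on $\mathcal H_0$, minus its mean. By (2), that mean is $\nu^{-1}$ times the identity if $l=m$, and zero otherwise.

Operators $\mathcal Z_{lm}$ with different unordered pairs of indices are uncorrelated. So (9) yields

$$\|\mathcal Z\|\le c\,\omega,\qquad E\{\|\mathcal Z\|^2\}\le c/L.$$

By the Cauchy-Schwarz inequality,

$$E\{\|\mathcal Z\boldsymbol\Delta\|^2\}\le c\,\omega\,E\{\|\mathcal Z\|\,\|\boldsymbol\Delta\|^2\}\le c'\omega L^{-3/2}. \tag{25}$$

Next, $\mathbf A_0=\nu\operatorname{ave}_lw_l^\circ\mathbf v_l\mathbf v_l^H$. Since $\sum_lw_l^\circ=0$, both $\operatorname{ave}_lw_l^\circ\mathbf U_l$ and $\operatorname{ave}_lw_l^\circ\Gamma(\mathbf u_l)$ have zero mean. By (9) and Hoeffding's inequality, both are $O_*(\sqrt{\omega/L})$. With (23) and (24), this gives

$$\mathbf A_0=\nu\operatorname{ave}_lw_l^\circ\mathbf U_l+O_*(\sqrt\omega/L),\qquad \mathbf A=O_*(\sqrt{\omega/L}). \tag{26}$$

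*2) Expansion of the loss.* By (9), $\mathbf A$ is bounded. At $\mathbf G=e^{\boldsymbol\Delta/2}e^{\mathbf A}e^{\boldsymbol\Delta/2}$, the denominator in (7) is at least $e^{-\|\boldsymbol\Delta\|-\|\mathbf A\|}$, whatever $\boldsymbol\Sigma$ is. So the derivatives of $\ell(\mathbf G)$ in $(\boldsymbol\Delta,\mathbf A)$, up to order three, are $O(e^{c\|\boldsymbol\Delta\|})$. Its quadratic part at the origin is $\langle\tilde{\mathbf C},\boldsymbol\Delta+\mathbf A\rangle^2$. Therefore

$$\ell(\mathbf V[\mathbf w])-\ell(\mathbf T)=\langle\mathbf H,\mathbf A\rangle+\langle\tilde{\mathbf C},\mathbf A\rangle^2+O\big(e^{c\|\boldsymbol\Delta\|}(\|\boldsymbol\Delta\|+\|\mathbf A\|)\|\mathbf A\|^2\big). \tag{27}$$

Here $\mathbf H$ is the exact gradient in $\mathbf A$ at $\mathbf A=\mathbf 0$. It depends on the data only through $\boldsymbol\Delta$, and

$$\mathbf H=2\langle\tilde{\mathbf C},\boldsymbol\Delta\rangle\tilde{\mathbf C}+O_*(1/L).$$

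By (26) and (B3), the remainder in (27) has expectation $O(\omega L^{-3/2})$.

*3) The linear term.* By exchangeability, $E\{\langle\mathbf H,\mathbf X_l\rangle\}$ does not depend on $l$. Since $\sum_l\mathbf X_l=\mathbf 0$, it vanishes. Thus

$$E\{\langle\mathbf H,\mathbf A_0\rangle\}=0$$

exactly. This cancellation is needed because $\mathbf A_0$ is of order $\sqrt\omega$ rather than $\omega$.

By (B2), $\sqrt L\boldsymbol\Delta$ is asymptotically independent of $(\mathbf u_1,\mathbf u_2)$. With (B3), this gives $L\,E\{\langle\mathbf H,\mathcal Z_{lm}\boldsymbol\Delta\rangle\}\to0$ for $(l,m)=(1,1)$ and $(1,2)$. These two cases cover all pairs by exchangeability. Summing with the weights in (9), we find $E\{\langle\mathbf H,\mathcal Z\boldsymbol\Delta\rangle\}=o(\omega/L)$.

Also $L\,E\{\langle\mathbf H,\boldsymbol\Delta\rangle\}\to2(N+1)/N$. So (24) gives

$$L\,E\{\langle\mathbf H,\mathbf A\rangle\}=-2d\,\frac{N+1}{N}+o(\omega). \tag{28}$$

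*4) The quadratic term.* By (24)–(26), (B2) and (B3), the matrix $\mathbf A$ differs from

$$(N+1)\operatorname{ave}_l\,(Nw_l^\circ-d)\,\mathbf U_l$$

by a term whose mean square is $o(\omega/L)$. Both matrices have mean square $O(\omega/L)$. Using (2) and $\sum_lw_l^\circ=0$, we obtain

$$L\,E\{\langle\tilde{\mathbf C},\mathbf A\rangle^2\}=\frac{N+1}{N}\big[d^2+N^2\operatorname{ave}_l(w_l^\circ)^2\big]+o(\omega). \tag{29}$$

Since $\operatorname{ave}_l(w_l^\circ)^2\le\operatorname{ave}_lw_l^2$, substituting (28) and (29) in (27) proves (10). ∎

## Appendix B: Moment bounds for Tyler's estimator

Property (B1) follows from the definition. For $\boldsymbol\Sigma=\mathbf I$, the matrix $\boldsymbol\Delta$ minimizes

$$\Phi(\mathbf E)=\operatorname{ave}_l\ln(\mathbf u_l^He^{-\mathbf E}\mathbf u_l)$$

over $\mathcal H_0$. This function vanishes at zero and is convex along rays. So if $\|\boldsymbol\Delta\|\ge t$, some $\mathbf E$ of norm $t$ satisfies $\Phi(\mathbf E)\le0$.

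*1) Small deviations.* The gradient of $\Phi$ at zero is $-\bar{\mathbf U}$. Its Hessian form there is $\operatorname{ave}_l[\mathbf u_l^H\mathbf E^2\mathbf u_l-(\mathbf u_l^H\mathbf E\mathbf u_l)^2]$, with mean $\|\mathbf E\|^2/(N+1)$. Its third derivatives are uniformly bounded near zero. Hoeffding's inequality, applied to the gradient and to the Hessian, gives a $t_0>0$ such that

$$\Pr(\|\boldsymbol\Delta\|\ge t)\le c'e^{-cLt^2},\qquad t\le t_0.$$

Expanding the equation $\nabla\Phi(\boldsymbol\Delta)=\mathbf 0$ now proves (B2).

*2) Large deviations.* If $\mathbf E\in\mathcal H_0$ has norm $t$, the top eigenvalue of $-\mathbf E$ is at least $t/N$, and all eigenvalues lie within $2t$ of it. Let $\mathbf e$ be a unit top eigenvector. Choose $\mathbf e'$ within distance $e^{-t}$ of it, from a fixed net of at most $(3e^t)^{2N}$ unit vectors. For every unit vector $\mathbf u$,

$$\mathbf u^He^{-\mathbf E}\mathbf u\ge e^{t/N}\max\big(|\mathbf e^H\mathbf u|,e^{-t}\big)^2\ge\tfrac14e^{t/N}|\mathbf e'^H\mathbf u|^2.$$

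The moment $m_0=E\{|\mathbf e'^H\mathbf u_1|^{-1}\}$ is finite, because $|\mathbf e'^H\mathbf u_1|^2\sim\mathrm{Beta}(1,N-1)$. Markov's inequality and a union bound give

$$\Pr(\|\boldsymbol\Delta\|\ge t)\le(3e^t)^{2N}\big(2m_0e^{-t/(2N)}\big)^L\le e^{-Lt/(4N)}$$

for $L\ge16N^2$ and $t\ge t_1(N)$. By monotonicity in $t$, the two bounds combine to

$$\Pr(\|\boldsymbol\Delta\|\ge t)\le c'e^{-cL\min(t,t^2)},\qquad t>0,\ L\ge16N^2.$$

This proves (B3).

*3) Moments of $\boldsymbol\xi$ for every $L>N$.* Let $\Lambda\ge0$ be the largest value of $-\ln|\det(\mathbf u_{l_1},\dots,\mathbf u_{l_N})|^2$ over sets of $N$ distinct indices. Each squared modulus is a product of independent Beta variables, so $\Lambda$ has finite moments of all orders.

By Hadamard's inequality and $|\mathbf T|=1$, the sum of any $N$ of the $\xi_l$ is at least $-\Lambda$. Also $\sum_l\xi_l=L\Phi(\boldsymbol\Delta)\le0$. Averaging the first inequality over the sets that omit $m$ gives $\xi_m\le(L-1)\Lambda/N$. Applying it to a set that contains $m$ then gives $\xi_m\ge-L\Lambda$. Thus $|\xi_m|\le L\Lambda$. ∎
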